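\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\s}{{\mathfrak l}}
\newcommand{\tlog}{\widehat{\log}}
\newcommand{\ghi}{G_{hi}}
\newcommand{\glo}{G_{lo}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cF}{{\cal F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypar}[1]{\medskip\textbf{#1.}}

\begin{document}

\title{A Short Proof of the Sandwich Theorem for\\ Wireless Interference in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in wireless scheduling is: \emph{How closely can an ordinary graph describe which links may transmit together?} Halld\'orsson and Tonoyan answered it for the physical model with power control and negligible noise, in metrics whose doubling dimension is below the path loss exponent. They sandwiched the feasible sets between the independent sets of two conflict graphs. The chromatic numbers of these graphs differ by a factor $O(\log\log\Delta)$, where $\Delta$ measures the diversity of link lengths and rates, and by $O(\log^*\Delta)$ when all links have the same constant threshold.

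We give a short, self-contained proof of both bounds, retaining oblivious power in the first and bidirectional feasibility in both. One counting argument replaces the nested interference sums, and a product of two triangular matrices replaces the appeal to Kesselheim's feasibility theorem. We also correct two side claims of the original paper about the admissible parameters.
\end{abstract}

\section{Introduction}

Scheduling is easiest when conflicts come in pairs. The conflicts then form a graph, a time slot is an independent set, and a schedule is a coloring. Radio interference is not of this kind, because it adds up: many faint transmitters can together drown a signal that none of them would disturb alone. The constraints form a hypergraph, and one would like to replace it by a graph without losing much.

\mypar{Wireless scheduling}
In the \emph{physical model}, a link is a sender and a receiver in a metric space. It succeeds if its signal exceeds the total interference by a prescribed factor, its \emph{threshold}. A set of links is \emph{feasible} if the powers can be chosen so that all of them succeed.

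The main theorem of Halld\'orsson and Tonoyan~\cite[Thms.~3 and~4]{HT18} places this model between two graphs, $\ghi$ and $\glo$. Independent sets of $\ghi$ are feasible, feasible sets are independent in $\glo$, and each independent set of $\glo$ splits into few independent sets of $\ghi$. The number of parts is $O(\log\log\Delta)$ for general thresholds and $O(\log^*\Delta)$ for a uniform constant threshold.\footnote{Logarithms are to base 2. Inside $O(\cdot)$, we read $\log\log\Delta$ and $\log^*\Delta$ as being at least 1.} Here $\Delta$ is the largest ratio between two link lengths, after each length is adjusted for its threshold. The theorem yields approximation algorithms for a wide range of scheduling problems. Its proof runs through ten lemmas and imports theorems of Kesselheim~\cite{K11} and of Bang-Jensen and Halld\'orsson~\cite{BH15}.

\subsection{Our Results}

We prove both parts of the theorem (Thms.~\ref{T:general} and~\ref{T:uniform}) for the same families of graphs. As in~\cite{HT18}, the first part uses oblivious power, both parts allow links to be reversed, and $\ghi$ has the elimination ordering that the algorithms need. The proof has four short lemmas and imports no result about the physical model. The savings come from three places.

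\begin{itemize}
\item \emph{One count instead of nested sums.} The original proof sums interference over annuli within each length class and then sums over the classes. It does so separately for shorter links, for longer links and for uniform thresholds. We only count the links whose interference exceeds a given level. This single count (Lemma~\ref{L:count}) serves all three cases, and takes the place of Lemmas 4, 5 and 7--10 of~\cite{HT18}.

\item \emph{Powers from a matrix product.} For uniform thresholds, we split the interference matrix into its triangular parts $A^-$ and $A^+$ and use the powers $(I-2A^+)^{-1}(I-2A^-)^{-1}\one$. Given a triangle-inequality estimate due to Kesselheim, which we reprove, their feasibility is a one-line computation (Lemma~\ref{L:matrix}).

\item \emph{A direct estimate for tightness.} Lemmas 1 and 2 of~\cite{HT18} reduce to expanding a product of two binomials (Lemma~\ref{L:neighbors}).
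\end{itemize}

\mypar{Assumptions}
The setting is that of~\cite{HT18}. Powers are adjustable, noise is negligible, and the doubling dimension $m$ is less than the path loss exponent $\alpha$. Thresholds are normalized to be at least $4^\alpha$, which costs a constant factor.

Our statements differ from two side claims in~\cite{HT18}, both of which are false as written. For $m>1$, our range of exponents for oblivious power is smaller than the one in~\cite[Thm.~6]{HT18}; in Euclidean space ours is sharp up to its endpoints. Also, the constants in the $O(\log^*\Delta)$ bound depend on the common threshold, which~\cite[Sec.~5.3]{HT18} allows to grow with the instance. This dependence cannot be avoided for these graphs. All references to~\cite{HT18} are to the arXiv version of June 2018.

\mypar{Paper Organization}
Sec.~\ref{s:sandwich} recalls sandwiching. Sec.~\ref{s:conflict} defines the conflict graphs and bounds their tightness. Sec.~\ref{s:feas} introduces the physical model and completes the proof. Sec.~\ref{s:limits}, which the proof does not use, gives the counterexamples to the two side claims. Earlier work is discussed in Sec.~\ref{s:context}.

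\section{Sandwiching by Graphs}\label{s:sandwich}

For a graph or hypergraph $\cF$, let $\cI_\cF$ be the family of vertex sets that contain no edge. Two graphs $\ghi,\glo$ on the vertices of $\cF$ form a \emph{$\rho$-sandwich} of $\cF$ if
\[
\cI_{\ghi}\subseteq\cI_\cF\subseteq\cI_{\glo}
\qquad\text{and}\qquad
\chi(\ghi[S])\le\rho\cdot\chi(\glo[S])\quad\text{for every vertex set }S .
\]
The factor $\rho$ is the \emph{tightness}. It suffices to check the last inequality for sets $S$ that are independent in $\glo$. In our application the vertices are links and $\cI_\cF$ is the family of feasible sets.

\section{Conflict Graphs}\label{s:conflict}

Let $L$ be a finite set of links in a metric space with distance $d$. Link $i$ has a sender $s_i$ and a receiver $r_i$. We write $d_{ij}=d(s_i,r_j)$, so that $l_i=d_{ii}>0$ is the length of $i$. We write $d(i,j)$ for the least distance between an endpoint of $i$ and an endpoint of $j$.

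Each link also has a \emph{sensitivity} $\s_i\ge4l_i$, which Sec.~\ref{s:model} relates to its threshold. Let
\[
x_{ij}=\max(\s_i/\s_j,\ \s_j/\s_i),\qquad \Delta(S)=\max_{i,j\in S}x_{ij},\qquad \Delta=\Delta(L).
\]
For a function $f:[1,\infty)\to[1,\infty)$, distinct links $i,j$ are adjacent in the \emph{conflict graph} $G_f$ if
\[
d_{ij}d_{ji}<\s_i\s_j\,f(x_{ij}).
\]
The lower graph is always $\glo=G_1$. It is a subgraph of every $G_f$.

\emph{Metric.} The space has \emph{doubling dimension} $m$. What we use is that for every $\mu>m$ there is a $C_\mu$ such that a ball of radius $\lambda r$, where $\lambda\ge1$, contains at most $C_\mu\lambda^\mu$ points of mutual distance at least $r$. Hidden constants may depend on these numbers and on fixed parameters such as $f$, but never on the links.

\subsection{Tightness}

Let $f$ be non-decreasing with $f(x)=o(x)$, and put $x_0=1+\sup\{x\ge1:f(x)\ge x\}$. Let $f^*(x)$ be the least $n\ge1$ for which the $n$-th iterate $f^{(n)}(x)$ is at most $x_0$.

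\begin{theorem}\label{T:tight}
Let $f\ge1$ be non-decreasing with $f(x)=o(x)$. If $S$ is independent in $\glo$, then $\chi(G_f[S])=O(f^*(\Delta(S)))$.
\end{theorem}

The proof rests on a description of the more sensitive neighbors of a link. Fix any constant $c\ge\max(4,x_0)$ such that $f(x)\le x/64$ for all $x\ge c$.

\begin{lemma}\label{L:neighbors}
Let $i$ be a link, and scale distances and sensitivities so that $\s_i=1$. Let $N$ be the set of neighbors $j$ of $i$ in $G_f$ with $\s_j\ge1$.
\begin{enumerate}
\item[(a)] The links $j\in N$ with $\s_j<c$ can be covered by $O(1)$ cliques of $\glo$.
\item[(b)] If $j,k\in N$ and $c\le\s_j\le\s_k$, then $d_{jk}d_{kj}<\s_kf(\s_k)+\frac34\s_j\s_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in N$, let $R_j=l_i+\max(d_{ij},d_{ji})$. The distances $d_{ij}$ and $d_{ji}$ differ by at most $l_i+l_j$, and their product is less than $\s_jf(\s_j)$. Hence
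\[
R_j\le \tfrac12+\tfrac14\s_j+\sqrt{\s_jf(\s_j)} .
\]

(a) Here $R_j=O(1)$, so the senders lie within distance $O(1)$ of $r_i$. Take a maximal set of senders of mutual distance at least $1/4$. It has $O(1)$ points, and the balls of radius $1/4$ around them cover all the senders. If $s_j$ and $s_k$ lie in the same ball, then $d_{jk}\le1/2+l_k<\s_k$ and likewise $d_{kj}<\s_j$. So each ball gives a clique of $\glo$.

(b) By the choice of $c$, we have $R_j\le\s_j/2$ and $R_k\le\s_k/2$. Passing through link $i$ gives $d_{jk}\le d_{ji}+l_i+d_{ik}\le d_{ik}+R_j$, and likewise $d_{kj}\le d_{ki}+R_j$. Therefore
\[
d_{jk}d_{kj}\le d_{ik}d_{ki}+2R_jR_k+R_j^2<\s_kf(\s_k)+\tfrac34\s_j\s_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:tight}]
Let $n=f^*(\Delta(S))$. We color $S$ greedily by non-increasing sensitivity, so it suffices to show that $|N\cap S|\le2n+O(1)$ for each $i\in S$. By (a), only $O(1)$ links of $N\cap S$ have sensitivity below $c$. Let the others have sensitivities $c\le y_1\le\dots\le y_h\le\Delta(S)$. Distinct links of $S$ satisfy $d_{jk}d_{kj}\ge\s_j\s_k$, so (b) gives $y_q<4f(y_{q+1})$. Using this twice,
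\[
y_q<4f(y_{q+1})\le y_{q+1}/4<f(y_{q+2}).
\]
If $h>2n$, then $y_{h-2n}<f^{(n)}(\Delta(S))\le x_0\le c$, a contradiction.
\end{proof}

\subsection{Algorithmic Properties}

The same lemma shows that the graphs are algorithmically tractable. A graph is \emph{$k$-simplicial} if its vertices can be ordered so that the later neighbors of each vertex are covered by $k$ cliques. Given such an order, coloring and maximum weight independent set can be approximated within a factor $k$~\cite{YB12}. Call $f$ \emph{strongly sublinear} if $f(xy)/(xf(y))\to0$ as $x\to\infty$, uniformly in $y\ge1$.

\begin{theorem}\label{T:simplicial}
If $f\ge1$ is non-decreasing and strongly sublinear, then $G_f$ is $O(1)$-simplicial with respect to the order of non-decreasing sensitivity.
\end{theorem}

\begin{proof}
Take $c$ so large that also $f(xy)\le xf(y)/4$ for $x\ge c$ and $y\ge1$. In Lemma~\ref{L:neighbors}(b) we then have $f(\s_k)\le\s_jf(x_{jk})/4$, and hence $d_{jk}d_{kj}<\s_j\s_kf(x_{jk})$. So the links of $N$ with sensitivity at least $c$ form one clique of $G_f$. Part (a) covers the rest.
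\end{proof}

\section{Feasibility in the Physical Model}\label{s:feas}

We now state the two parts of the sandwich theorem. Both refer to the model of Sec.~\ref{s:model}, in which $m<\alpha$, there is no noise, and all thresholds are at least $4^\alpha$.

\begin{theorem}[General thresholds]\label{T:general}
Let
\[
\frac{\alpha}{2\alpha-m}<\delta<1
\qquad\text{and}\qquad
1-\delta\,\frac{\alpha-m}{\alpha}<\tau<\delta .
\]
For every large enough constant $\gamma$, the graphs $\ghi=G_{\gamma x^\delta}$ and $\glo$ form an $O(\log\log\Delta)$-sandwich of the physical model. Moreover, each independent set of $\ghi$ is bidirectionally $P_\tau$-feasible. The constants do not depend on the thresholds.
\end{theorem}

The range of $\delta$ is non-empty because $m<\alpha$, and the lower bound on $\delta$ says exactly that the range of $\tau$ is non-empty.

\begin{theorem}[Uniform thresholds]\label{T:uniform}
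Let $t>1/(\alpha-m)$ and $\tlog(x)=\max(\log^tx,1)$. Suppose that all thresholds equal a constant $\beta$, or more generally are at most $\beta$. For every large enough constant $\gamma$, depending on $\beta$, the graphs $\ghi=G_{\gamma\tlog}$ and $\glo$ form an $O(\log^*\Delta)$-sandwich of the physical model. Moreover, each independent set of $\ghi$ is bidirectionally feasible.
\end{theorem}

This includes the choice $t=2/(\alpha-m)$ made in~\cite{HT18}.

For $f=\gamma x^\delta$, each iteration shrinks $\log x$ by a constant factor while $x$ is large, so $f^*(x)=O(\log\log x)$. For $f=\gamma\tlog$, we have $f(f(x))\le\log x$ for large $x$, so $f^*(x)=O(\log^*x)$. Thus Thm.~\ref{T:tight} gives the tightness in both theorems, and only the inclusions remain to be proved. Thm.~\ref{T:simplicial} also applies to both graphs, since $(xy)^\delta=x^\delta y^\delta$ and $\tlog(xy)\le2^t\,\tlog(x)\tlog(y)$.

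\subsection{Model}\label{s:model}

\textbf{Feasibility.}
Fix a path loss exponent $\alpha>m$. Link $i$ has a threshold $\beta_i$, and its sensitivity is $\s_i=\beta_i^{1/\alpha}l_i$. Given positive powers $P$, a set $S$ is \emph{$P$-feasible} if each signal $P(i)/l_i^\alpha$ is more than $\beta_i$ times the interference $\sum_{j\in S\setminus\{i\}}P(j)/d_{ji}^\alpha$. Equivalently,
\begin{equation}\label{E:sir}
P(i)>\sum_{j\in S\setminus\{i\}}\Big(\frac{\s_i}{d_{ji}}\Big)^{\alpha}P(j)\qquad\text{for all }i\in S.
\end{equation}
The set is \emph{feasible} if it is $P$-feasible for some $P$. The \emph{oblivious} assignment $P_\tau$ is $P_\tau(i)=\s_i^{\tau\alpha}$. A set is \emph{bidirectionally} feasible (or $P_\tau$-feasible) if it has that property after any subset of its links is reversed.

\mypar{The lower graph}
If $S$ is $P$-feasible, then $P(j)>(\s_j/d_{ij})^\alpha P(i)$ for $j\ne i$. Substituting this in~\eqref{E:sir} gives
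\begin{equation}\label{E:pairs}
\sum_{j\in S\setminus\{i\}}\Big(\frac{\s_i\s_j}{d_{ij}d_{ji}}\Big)^{\alpha}<1\qquad\text{for all }i\in S.
\end{equation}
Each term is then below 1, so feasible sets are independent in $\glo$.

\mypar{Sensitivity}
As in~\cite{HT18}, we assume $\beta_i\ge4^\alpha$, that is, $\s_i\ge4l_i$. If only $\beta_i\ge1$ is known, multiply all sensitivities by 4. A set that is feasible afterwards was feasible before. Conversely, by~\eqref{E:pairs}, a set that was feasible before induces a subgraph of maximum degree less than $16^\alpha$ in the new $\glo$, so it splits into $O(1)$ independent sets of that graph. The normalization thus costs only a constant factor.

\subsection{Feasibility of Independent Sets: General Thresholds}

We use two lemmas, and both serve again for uniform thresholds. The first turns independence into a separation condition. This condition is all that we use afterwards. It is unaffected by reversing links, so bidirectional feasibility needs no further argument.

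\begin{lemma}\label{L:sep}
Suppose that $1\le g(x)\le\kappa x$ for all $x\ge1$. Let $K\ge1$ and $\gamma\ge4\kappa K^2$. If $S$ is independent in $G_{\gamma g}$, then
\begin{equation}\label{E:sep}
d(i,j)\ge K\min(\s_i,\s_j)\,g(x_{ij})\qquad\text{for all distinct }i,j\in S.
\end{equation}
\end{lemma}

\begin{proof}
Let $\s_j\le\s_i$ and $D=K\s_jg(x_{ij})$, so that $\s_j\le D\le\kappa K\s_i$. Suppose that $d(i,j)<D$. Then one endpoint of $i$ is closer than $D+l_j\le2D$ to both endpoints of $j$, and the other is closer than $D+l_j+l_i\le2\kappa K\s_i$ to both. As $d_{ij}$ and $d_{ji}$ are measured from different endpoints of $i$, we get $d_{ij}d_{ji}<4\kappa K\s_iD\le\gamma\s_i\s_jg(x_{ij})$. This contradicts independence.
\end{proof}

The second lemma is the only summation over space and scale in the proof. One should think of $\lambda_j^{-\alpha}$ as the interference of $j$ on $i$. The hypothesis says that a strong interferer is close to $i$ both in position and in sensitivity, and there is room for few such links.

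\begin{lemma}\label{L:count}
For all $a,b,B,\varepsilon>0$ with $am+b<\alpha$, there is a $K\ge1$ with the following property. Let $i$ be a link, and let $T$ be a set of links with $d(j,k)\ge\min(\s_j,\s_k)$ for all distinct $j,k\in T$. If numbers $\lambda_j\ge K$ satisfy
\[
d(i,j)/\s_j\le\lambda_j^{a}\qquad\text{and}\qquad\log x_{ij}\le B\lambda_j^{b}\qquad\text{for all }j\in T,
\]
then $\sum_{j\in T}\lambda_j^{-\alpha}<\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\mu>m$ with $p:=a\mu+b<\alpha$. For $\lambda\ge1$, let $n(\lambda)$ be the number of links $j\in T$ with $\lambda_j\le\lambda$. Their sensitivities lie in $O(\lambda^b)$ intervals of the form $[r,2r)$. For one such interval, the senders are at mutual distance at least $r$, and each is within $d(i,j)+l_j\le3r\lambda^a$ of $s_i$ or $r_i$. So the interval accounts for $O(\lambda^{a\mu})$ links, and $n(\lambda)=O(\lambda^p)$. Hence
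\[
\sum_{j\in T}\lambda_j^{-\alpha}=\alpha\int_K^\infty n(\lambda)\,\lambda^{-\alpha-1}\,d\lambda=O(K^{p-\alpha}),
\]
which is less than $\varepsilon$ for large $K$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:general}]
Put $\theta=\delta+\tau-1$ and $a=\delta/\theta$. The bounds on $\tau$ give $\delta m/\alpha<\theta<\delta$, so $a>1$ and $am<\alpha$. Fix $b$ with $0<b<\alpha-am$.

Let $S$ be independent in $\ghi$. By Lemma~\ref{L:sep}, it satisfies~\eqref{E:sep} with $g(x)=x^\delta$, and we can make $K$ as large as we wish by increasing $\gamma$. Fix $i\in S$, and for $j\in T=S\setminus\{i\}$ let
\[
\lambda_j=\frac{d(i,j)}{\s_j^{\tau}\,\s_i^{1-\tau}} .
\]
Since $d_{ji}\ge d(i,j)$, inequality~\eqref{E:sir} holds for $i$ under $P_\tau$ if $\sum_{j\in T}\lambda_j^{-\alpha}<1$. By~\eqref{E:sep},
\begin{align*}
\text{if }\s_j\le\s_i:\qquad &\lambda_j\ge Kx_{ij}^{\theta}, &&d(i,j)/\s_j=\lambda_jx_{ij}^{1-\tau}\le\lambda_j^{1+(1-\tau)/\theta}=\lambda_j^a;\\
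\text{if }\s_j>\s_i:\qquad &\lambda_j\ge Kx_{ij}^{\delta-\tau}, &&d(i,j)/\s_j=\lambda_jx_{ij}^{\tau-1}\le\lambda_j\le\lambda_j^a .
\end{align*}
In both cases $\lambda_j\ge K$ and $\log x_{ij}\le(\log\lambda_j)/\min(\theta,\delta-\tau)\le B\lambda_j^b$, where $B$ depends only on $\delta$, $\tau$ and $b$. Lemma~\ref{L:count} with $\varepsilon=1$ completes the proof.
\end{proof}

\subsection{Feasibility of Independent Sets: Uniform Thresholds}

Here the powers depend on the whole set. Define a matrix $A$, indexed by $S$, by $A_{ij}=(\s_i/d_{ji})^\alpha$ for $j\ne i$ and $A_{ii}=0$. Then~\eqref{E:sir} reads $P>AP$, where inequalities between vectors or matrices are entrywise. Single entries of $A$ can be huge. The next lemma shows that it is enough to control the product of its two triangular parts.

\begin{lemma}\label{L:matrix}
Let $A=A^-+A^+$, where $A^-$ is strictly lower triangular, $A^+$ is strictly upper triangular, and both are non-negative. If $A^-A^+\le\frac18(I+A)$, then $P>AP$ for some positive vector $P$.
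\end{lemma}

\begin{proof}
Both parts are nilpotent, so $(I-2A^\pm)^{-1}=\sum_{q\ge0}(2A^\pm)^q\ge I$. With $\one$ the all-ones vector, $P=(I-2A^+)^{-1}(I-2A^-)^{-1}\one$ is therefore positive, and
\[
\one=(I-2A^-)(I-2A^+)P=(I-2A+4A^-A^+)P\le\tfrac32(P-AP).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:uniform}]
Let $S$ be independent in $\ghi$, and number its links by non-decreasing sensitivity. By Lemma~\ref{L:sep}, $S$ satisfies~\eqref{E:sep} with $g=\tlog$ and with $K$ as large as we wish. Fix $i$. For $j<i$, the number $\lambda_j=d(i,j)/\s_j$ is at least $K\,\tlog(x_{ij})$. So Lemma~\ref{L:count} applies with $a=B=1$ and $b=1/t$, and gives
\begin{equation}\label{E:small}
\sum_{j<i}\Big(\frac{\s_j}{d(i,j)}\Big)^\alpha<\varepsilon:=\frac1{16\cdot3^\alpha\beta}\qquad\text{for all }i\in S.
\end{equation}

Now take any $i,k\in S$, possibly equal, and $j<\min(i,k)$. By~\eqref{E:sep} we have $l_j\le d_{ji}$, so
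\[
d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max(d_{kj},d_{ji}).
\]
Thus one of $d_{kj},d_{ji}$ is at least $d_{ki}/3$, and the other is at least $\min(d(i,j),d(k,j))$. It follows that
\[
A_{ij}A_{jk}=\Big(\frac{\s_i\s_j}{d_{ji}d_{kj}}\Big)^\alpha
\le3^\alpha\Big(\frac{\s_i}{d_{ki}}\Big)^\alpha
\left[\Big(\frac{\s_j}{d(i,j)}\Big)^\alpha+\Big(\frac{\s_j}{d(k,j)}\Big)^\alpha\right].
\]
The factor $(\s_i/d_{ki})^\alpha$ equals $A_{ik}$ if $k\ne i$ and $\beta_i$ if $k=i$. In either case it is at most $\beta(I+A)_{ik}$. Summing over $j<\min(i,k)$ and using~\eqref{E:small}, we obtain
\[
(A^-A^+)_{ik}\le3^\alpha\beta\cdot2\varepsilon\cdot(I+A)_{ik}=\tfrac18(I+A)_{ik}.
\]
By Lemma~\ref{L:matrix}, $S$ is feasible.
\end{proof}

\noindent\emph{Remark.}
For uniform thresholds, \cite{HT18} also gives a simplified form of $\ghi$, whose edges are the pairs violating~\eqref{E:sep} with $g=\tlog$. Thm.~\ref{T:uniform} holds for it as well when $K$ is a large constant. Indeed, feasibility used only~\eqref{E:sep}, and tightness is inherited because, by Lemma~\ref{L:sep}, this graph is a subgraph of $G_{\gamma\tlog}$.

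\section{Limitations on the Parameters}\label{s:limits}

This section justifies the range of exponents in Thm.~\ref{T:general} and the dependence on $\beta$ in Thm.~\ref{T:uniform}. We work in $\mathbb{R}^m$, for an integer $1\le m<\alpha$, and fix $\gamma\ge1$.

Both examples use the following set, in which all links have the same threshold $\beta\ge4^\alpha$. Link $0$ has a large sensitivity $X$, and its endpoints are the origin and $-l_0e_1$. From each point of $(\gamma+1)\mathbb{Z}^m\cap[R,2R]^m$, a \emph{small} link of sensitivity 1 points in direction $e_1$. For large $R$ there are $\Theta(R^m)$ small links. They satisfy $d(j,k)\ge\gamma$, so they are pairwise non-adjacent in $G_f$ when $f(1)=\gamma$. Their endpoints are at distance $\Theta(R)$ from the origin, and $d_{0j}d_{j0}\ge R(R+l_0)$ for either orientation of link $0$.

\subsection{Exponents for Oblivious Power}

\begin{proposition}\label{P:range}
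Let $\delta,\tau\in(0,1)$. If every independent set of $G_{\gamma x^\delta}$ in $\mathbb{R}^m$ is $P_\tau$-feasible, then $1-\delta(\alpha-m)/\alpha\le\tau\le\delta$. In particular, $\delta\ge\alpha/(2\alpha-m)$.
\end{proposition}

\begin{proof}
Take $\beta=4^\alpha$ and $R=4\gamma X^\delta$, and let $X\to\infty$. The set is independent, since $d_{0j}d_{j0}\ge RX/4=\gamma X^{1+\delta}$. If $s_0$ is the origin, then~\eqref{E:sir} for a small link requires $X^{\tau\alpha}=O(R^\alpha)$, so $\tau\le\delta$. If $r_0$ is the origin, then~\eqref{E:sir} for link $0$ requires $X^{\tau\alpha}=\Omega(X^\alpha R^{m-\alpha})$, so $(1-\tau)\alpha\le\delta(\alpha-m)$.
\end{proof}

The range stated in~\cite[Thm.~6]{HT18} is $\frac{\alpha-m+1}{2(\alpha-m)+1}<\delta<1$. It is contained in ours when $m\le1$, but it is too wide in $\mathbb{R}^m$ for $m\ge2$. In the plane with $\alpha=3$, it starts at $2/3$, whereas $\delta\ge3/4$ is necessary. The cause is the bound of \cite[Lemma~8]{HT18}, which fails for small $q$ when $m>1$. The sandwich theorem asks only for some $\delta<1$ and is unaffected.

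\subsection{Growing Uniform Thresholds}

\begin{proposition}\label{P:beta}
Fix $\gamma\ge1$ and $t>0$. For every large enough $\beta$, some infeasible set of links in $\mathbb{R}^m$ with uniform threshold $\beta$ is independent in $G_{\gamma\tlog}$.
\end{proposition}

\begin{proof}
Let $f=\gamma\tlog$. Take $X=\beta^{1/\alpha}$, so that $l_0=1$, and $R=\sqrt{Xf(X)}$. The set is independent, since $d_{0j}d_{j0}\ge R^2=Xf(X)$. We also have $d_{0j}d_{j0}=O(R^2)$, so the sum in~\eqref{E:pairs} for $i=0$ is $\Omega(R^m/f(X)^\alpha)$. This tends to infinity with $X$.
\end{proof}

Since $R\ge f(X)$ for large $X$, the same set is independent in the simplified graph with $K=\gamma$. Hence $\gamma$ must grow with $\beta$. So must the constant in the tightness: $\lfloor\sqrt\gamma/2\rfloor$ small links, with senders spaced 2 apart on a line, have $\Delta=1$, are independent in $\glo$, and form a clique in $G_{\gamma\tlog}$. When $\beta$ is unbounded, Thm.~\ref{T:general} still applies.

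\section{Context}\label{s:context}

\subsection{Related Work}

The geometric physical model goes back to Gupta and Kumar~\cite{GK00}, and its worst-case study to Moscibroda and Wattenhofer~\cite{MW06}. Halld\'orsson~\cite{H12} studied it in doubling metrics with $m<\alpha$, used the product $d_{ij}d_{ji}$ to define conflicts, and showed that unit disc graphs capture links of nearly equal length. The $O(\log^*\Delta)$-sandwich appeared in~\cite{HT15a}, the version with oblivious power in~\cite{HT15b}, and the extension to general thresholds in~\cite{AHT17}. The paper~\cite{HT18} unifies these results. It also develops the applications and proves lower bounds, which we do not revisit.

\subsection{Origins of the Arguments}

The graphs and the sandwich theorem are those of the papers just cited. So is the outline of Sec.~\ref{s:conflict}, which packs the neighbors of comparable sensitivity and shows that the sensitivities of the others grow rapidly. Our change there is the estimate in Lemma~\ref{L:neighbors}(b). Lemma~\ref{L:sep} is a variant of~\cite[Lemma~6]{HT18}. Inequality~\eqref{E:pairs} is used in~\cite[Sec.~6]{HT18} for other purposes; here it removes the need for the signal strengthening theorem of~\cite{BH15}.

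Packing links of similar length is a standard device (see, e.g.,~\cite{H12,K11}), and so is writing a sum as an integral over level sets. What Lemma~\ref{L:count} adds is to count across all length classes before summing, so that one integral handles every case.

The matrix form of power control is classical~\cite{Z92}. The closest earlier argument to our treatment of uniform thresholds is Kesselheim's proof of his sufficient condition~\cite[Thm.~3]{K11}, which~\cite{HT15a,HT18} use as a black box. Our bound on $(A^-A^+)_{ik}$ is his Observation~4 in matrix notation, and his recursive choice of powers resembles the factor $(I-2A^+)^{-1}$. He then rearranges a double sum and solves an implicit inequality for the interference from shorter links. Lemma~\ref{L:matrix} replaces that step. Products of the form $(I-\omega A^-)(I-\omega A^+)$ are familiar from symmetric over-relaxation in numerical linear algebra~\cite{S03}; we know of no earlier use of them for this purpose.

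\section{Conclusions}

The proof shows where each hypothesis is needed. The inequality $m<\alpha$ serves to make the integral in Lemma~\ref{L:count} converge. The bound on the thresholds enters only through the diagonal of $A^-A^+$, whose entries are partial sums of the necessary condition~\eqref{E:pairs}. Lemma~\ref{L:matrix} involves no geometry, so it may also be of use for interference matrices that come from measurements rather than from a metric.

\end{document}
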